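# A Pathwise Proof of the Wasserstein Bound for Rectified Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Roy, Rinaldo and Sarkar bounded the squared Wasserstein error of a $T$-step Euler sampler by a multiple of $\gamma_{2,T}/T^2+\varepsilon_{\rm vl}^2$. Here $\gamma_{2,T}$ measures the acceleration of the true flow and $\varepsilon_{\rm vl}$ is the error of the learned drift. We prove their theorem from one observation about a single trajectory. If the learned drift is $L$-Lipschitz, then the current error plus a budget for all future local errors grows by a factor of at most $1+L/T$ per step. Squaring and taking one expectation finishes the proof. Under the original hypotheses, this also lowers the prefactor from $27e^{4L}/\max\{L^2,1\}$ to $2e^{2L}$ and replaces $\gamma_{2,T}$ by the smaller average parameter $\gamma_1$.

## 1 Introduction

Flow Matching (Lipman et al., 2023) and Rectified Flow (RF; Liu et al., 2023) generate data by integrating a learned ordinary differential equation (ODE) started from noise. Each solver step costs a network evaluation. Since Euler's method is exact on a trajectory of constant velocity, a nearly straight flow should need few steps.

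Bansal et al. (2024) made this quantitative. Their main theorem (Theorem 2 there) bounds the 2-Wasserstein error of the Euler sampler in terms of the acceleration of the true flow and the estimation error on the grid. Roy et al. (2026, Theorem 4) refined the same method to allow a grid-averaged estimation error. Both proofs follow the *squared* error along a continuous interpolation of the sampler. The shortest related proof we know is that of Claustre et al. (2026, Appendix A.3), who use a recursion for the root-mean-square error when the drift is known exactly.

We postpone all squares and expectations until the sampler has finished. Up to that point the proof consists of the triangle inequality and the fundamental theorem of calculus. The underlying principle, that local errors add up after a bounded amplification, is the classical one for Euler's method (Hairer et al., 1993, Sections I.7 and II.3). Our contribution is an arrangement of it that gives the full theorem, learned drift included, with fewer estimates. The complete proof is in Appendix A.2, and Section 4.3 compares it with the earlier ones.

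For completeness, we also give short proofs of the two companion theorems of Bansal et al., on exact integration and on straight couplings. We claim no new ideas for these two.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and use dots for time derivatives. The quantity $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E\|X-Y\|^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.

## 2 Preliminaries

Let $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ be a drift field, and write $v_t=v(\cdot,t)$. The true flow $\mathcal Z=\{Z_t\}_{t\in[0,1]}$ solves
$$
\dot Z_t=v_t(Z_t),\qquad Z_0\sim\rho_0. \tag{1}
$$
Its marginals are $\rho_t=\mathrm{Law}(Z_t)$, and $\rho_1$ is the target.

Given an estimate $\widehat v$ of the drift, exact integration produces
$$
\dot{\tilde Y}_t=\widehat v_t(\tilde Y_t),\qquad \tilde Y_0\sim\rho_0. \tag{2}
$$
With $h=1/T$ and $t_i=ih$, the Euler sampler is
$$
\widehat Y_{t_{i+1}}=\widehat Y_{t_i}+h\,\widehat v_{t_i}(\widehat Y_{t_i}),\qquad \widehat Y_0\sim\rho_0. \tag{3}
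$$
The output laws are $\tilde\rho_1=\mathrm{Law}(\tilde Y_1)$ and $\widehat\rho_1=\mathrm{Law}(\widehat Y_1)$.

We treat $\widehat v$ as fixed. If it depends on random training data, our bounds hold for every realization satisfying the assumptions, which gives the almost sure statements of Bansal et al.

**Rectified flow and straight couplings.** RF uses the drift $v_t(x)=\mathbb E[X_1-X_0\mid(1-t)X_0+tX_1=x]$. When $X_0\sim\rho_0$ and $X_1\sim\rho_1$ are independent, the resulting pair $(Z_0,Z_1)$ is called the 1-RF coupling. An integrable coupling $(Z_0,Z_1)$ is *straight* if, for almost every $t$,
$$
\mathbb E[Z_1-Z_0\mid(1-t)Z_0+tZ_1]=Z_1-Z_0\quad\text{almost surely.}
$$
The special form of the RF drift plays no role in Section 4.

## 3 Straightness of a flow

Suppose that $v$ is differentiable. By the chain rule, $\dot Z_t=v_t(Z_t)$ is differentiable at every $t$. Bansal et al. denote its derivative $\ddot Z_t$ by $\dot v_t(Z_t)$ and measure it in two ways.

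**Definition 1** (Bansal et al., 2024)**.** The *average* and *piecewise* straightness parameters of $\mathcal Z$ are
$$
\gamma_1=\int_0^1\mathbb E\|\ddot Z_t\|^2\,dt,\qquad
\gamma_{2,T}=\max_{0\le i<T}\frac1h\int_{t_i}^{t_{i+1}}\mathbb E\|\ddot Z_t\|^2\,dt.
$$

These are the mean and the maximum of the same $T$ numbers, so $\gamma_1\le\gamma_{2,T}$. They differ by a factor of $T$ when all the acceleration falls within one step.

## 4 Wasserstein Convergence

We work under the hypotheses of Bansal et al., writing $L$ for their $\widehat L$. Let
$$
\varepsilon^2(t)=\mathbb E\|v_t(Z_t)-\widehat v_t(Z_t)\|^2 .
$$

**Assumption 1.**

(a) $\varepsilon^2(t_i)\le\varepsilon_{\rm vl}^2$ at each grid time $t_i$.

(b) For some $L>0$, we have $\|\widehat v_t(x)-\widehat v_t(y)\|\le L\|x-y\|$ for all $x,y,t$.

The true drift need not be Lipschitz, and the learned drift need not be continuous in time.

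### 4.1 Exact integration

**Theorem 1.** *Under Assumption 1(b), the solution of (2) satisfies*
$$
W_2^2(\tilde\rho_1,\rho_1)\le e^{2L}\int_0^1\varepsilon^2(t)\,dt .
$$

This contains Theorem 1 of Bansal et al., which has the prefactor $e^{1+2L}$ and assumes that $\rho_1$ has a density. A bound of the present form is due to Benton et al. (2024). The proof in Appendix A.1 is the continuous-time version of our main argument.

### 4.2 The discretized flow

We now state the main theorem.

**Theorem 2.** *Let $v$ be differentiable, let Assumption 1 hold, and set $\bar\varepsilon^2=\frac1T\sum_{i=0}^{T-1}\varepsilon^2(t_i)$. For every $T\ge1$,*
$$
W_2^2(\widehat\rho_1,\rho_1)\le 2e^{2L}\left(\frac{\gamma_1}{T^2}+\bar\varepsilon^2\right). \tag{4}
$$
*In particular,*
$$
W_2^2(\widehat\rho_1,\rho_1)\le\frac{2e^{4L}}{\max\{L^2,1\}}\left(\frac{\gamma_{2,T}}{T^2}+\varepsilon_{\rm vl}^2\right). \tag{5}
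$$

Inequality (5) is Theorem 2 of Bansal et al. with $27$ replaced by $2$. Inequality (4) also improves the term $\gamma_1/T$ in their Corollary 1 to $\gamma_1/T^2$.

**Proof idea.** Start the flow and the sampler at the same point. During a step their velocities differ for three reasons: the true trajectory accelerates, the learned drift is inaccurate, and the two points have already separated. The first two effects depend only on the true trajectory, so we can budget for them at time zero. The separation plus the unspent budget then grows only through the third effect, by a factor of at most $1+hL$. Appendix A.2 gives the details.

**Remark 1.** The exponent $2L$ in (4) is optimal, since any prefactor depending only on $L$ must be at least $(e^L-1)^2/L^2$. Inequality (4) also implies the Wasserstein bound of Roy et al. (2026, Theorem 4). Both claims are checked in Appendix A.3.

### 4.3 Comparison with earlier proofs

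| | Bansal et al., Appendix C.3 | Claustre et al., Appendix A.3 | Appendix A.2 below |
|---|---|---|---|
| Learned drift | Yes | No | Yes |
| One-step estimate | Interpolating ODE, Young's inequality, integrating factor | Taylor's integral remainder, Minkowski's inequality | Pointwise bound on the relative velocity |
| Accumulation | Inhomogeneous recursion, geometric series | Inhomogeneous recursion | The product $(1+hL)^T$ |
| Cauchy–Schwarz | Within each step | Within each step, then across steps | Once, at the end |
| Case distinction | $L\ge1$ and $L<1$ | None | None |

Two things account for the length of the original proof. First, differentiating the squared error creates a cross term, and splitting it requires a weight that is chosen differently for small and large $L$. Second, the factor $L^{-2}$ is obtained by summing a geometric series. The unsquared error has no cross term, and the factor $L^{-2}$ in (5) follows at once from $e^L\ge L$.

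Claustre et al. already avoid both complications. For $\widehat v=v$ they obtain $W_2^2\le e^{2L}\gamma_1/(3T^2)$, so in that case the rate $\gamma_1/T^2$ is theirs, with a better numerical constant than (4). Their proof could be extended to a learned drift by adding a term to the local error.

Our saving over that extension is more modest than our saving over the original proof. We need no remainder formula and no moment estimate at intermediate times. The unsquared local errors add up exactly to one integral over $[0,1]$, so a single application of Cauchy–Schwarz replaces their two.

## 5 When is the 1-RF coupling straight?

Assume that (1) has a unique solution from every initial point, and that the endpoint map $F:Z_0\mapsto Z_1$ is differentiable with Jacobian $J$. Assume also that $\rho_0$ and $\rho_1$ have finite first moments. The following is Theorem 6 of Bansal et al.

**Theorem 3.** *If $J(z)+J(z)^\top$ is positive semidefinite for every $z\in\mathbb R^d$, then $(Z_0,Z_1)$ is a straight coupling.*

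The original proof applies a global inversion theorem to $H_t=(1-t)\,\mathrm{Id}+tF$. As Pham et al. (2026, Lemma 3.1) observe, injectivity of $H_t$ is enough. Injectivity follows directly from the monotonicity inequality that Bansal et al. use to prove properness. Appendix B records this shortcut.

## 6 Conclusion

The Wasserstein bound of Bansal et al. follows from a deterministic inequality along each trajectory. In this form, the proof shows that only time averages of the acceleration and of the estimation error are needed. The exponential dependence on $L$ cannot be removed under Assumption 1 alone.

# Appendix

## A Proofs for the Wasserstein bounds

We use the fundamental theorem of calculus in the following form: if $f:[a,b]\to\mathbb R^d$ is differentiable at every point and $f'$ is integrable, then $f(b)-f(a)=\int_a^b f'$ (Rudin, 1987, Theorem 7.21, applied to each coordinate). Hence $\|f(b)-f(a)\|\le\int_a^b\|f'\|$ for every differentiable $f$, where the right side may be infinite.

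### A.1 Proof of Theorem 1

Take $\tilde Y_0=Z_0$ and let $\eta(t)=\|v_t(Z_t)-\widehat v_t(Z_t)\|$. We may assume $\int_0^1\varepsilon^2(t)\,dt<\infty$, so that $\eta$ is almost surely integrable. Then $M_t=\|Z_t-\tilde Y_t\|+\int_t^1\eta$ is absolutely continuous, and for almost every $t$,
$$
\dot M_t\le\|v_t(Z_t)-\widehat v_t(\tilde Y_t)\|-\eta(t)\le L\|Z_t-\tilde Y_t\|\le LM_t .
$$
Thus $\|Z_1-\tilde Y_1\|=M_1\le e^LM_0=e^L\int_0^1\eta$. Square, use $(\int_0^1\eta)^2\le\int_0^1\eta^2$, and take expectations. ∎

### A.2 Proof of Theorem 2

Take $\widehat Y_0=Z_0$. Along each trajectory, define
$$
d_i=\|Z_{t_i}-\widehat Y_{t_i}\|,\qquad
\eta_i=\|v_{t_i}(Z_{t_i})-\widehat v_{t_i}(Z_{t_i})\|,\qquad
b(t)=h\|\ddot Z_t\|+\eta_i\quad\text{for } t\in[t_i,t_{i+1}).
$$

**One trajectory.** For $t\in[t_i,t_{i+1}]$, the triangle inequality through $\dot Z_{t_i}=v_{t_i}(Z_{t_i})$ and $\widehat v_{t_i}(Z_{t_i})$ gives
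$$
\|\dot Z_t-\widehat v_{t_i}(\widehat Y_{t_i})\|\le\int_{t_i}^{t_{i+1}}\|\ddot Z_s\|\,ds+\eta_i+Ld_i .
$$
By (3), the change in $Z-\widehat Y$ over this step is the integral of the vector on the left. Since the step has length $h$,
$$
d_{i+1}\le(1+hL)\,d_i+\int_{t_i}^{t_{i+1}}b .
$$
Adding $\int_{t_{i+1}}^1b$ to both sides shows that $M_i=d_i+\int_{t_i}^1b$ satisfies $M_{i+1}\le(1+hL)M_i$. As $d_0=0$ and $(1+hL)^T\le e^L$,
$$
\|Z_1-\widehat Y_1\|=M_T\le e^LM_0=e^L\int_0^1b .
$$

**One expectation.** The pair $(\widehat Y_1,Z_1)$ is a coupling of $\widehat\rho_1$ and $\rho_1$. By Cauchy–Schwarz on $[0,1]$ and the inequality $(x+y)^2\le2x^2+2y^2$,
$$
W_2^2(\widehat\rho_1,\rho_1)\le e^{2L}\,\mathbb E\int_0^1b^2
\le2e^{2L}\Big(h^2\gamma_1+h\sum_{i=0}^{T-1}\mathbb E\,\eta_i^2\Big).
$$
This is (4). Inequality (5) follows because $\gamma_1\le\gamma_{2,T}$, $\bar\varepsilon^2\le\varepsilon_{\rm vl}^2$ and $\max\{L,1\}\le e^L$. ∎

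### A.3 Details for Remark 1

**The exponent.** In one dimension, take $\rho_0=N(0,1)$, $v_t(x)=Lx$ and $\widehat v_t(x)=Lx+1$. Then $Z_t=e^{Lt}Z_0$ and $\bar\varepsilon=1$, while $\gamma_1$ is finite and independent of $T$. Since $W_2$ dominates the distance between the means,
$$
W_2(\widehat\rho_1,\rho_1)\ge\mathbb E\widehat Y_1-\mathbb EZ_1=\frac{(1+L/T)^T-1}{L}.
$$
Letting $T\to\infty$ shows that any valid prefactor in (4) is at least $(e^L-1)^2/L^2$.

**The bound of Roy et al.** Their bound is $6a^{-1}e^a(\gamma_{2,T}/T^2+\bar\varepsilon^2)$, where $a=1+\sqrt{1+12L^2}$. Since $a\ge3L$ and $e^{a/3}\ge a/3$, we have $6a^{-1}e^a\ge2e^{2a/3}\ge2e^{2L}$. Hence it follows from (4).

## B Proof of Theorem 3

The mean value theorem for $s\mapsto\langle F(y+s(x-y)),x-y\rangle$ gives a point $\xi$ with
$$
\langle F(x)-F(y),x-y\rangle=(x-y)^\top J(\xi)(x-y)\ge0 .
$$
Fix $t\in[0,1)$. Then $\langle H_t(x)-H_t(y),x-y\rangle\ge(1-t)\|x-y\|^2$, and therefore
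$$
\|H_t(x)-H_t(y)\|\ge(1-t)\|x-y\| .
$$
So the continuous map $H_t$ has a closed image and a continuous inverse on that image. It follows that $Z_1-Z_0=F(Z_0)-Z_0$ is a Borel function of $H_t(Z_0)=(1-t)Z_0+tZ_1$. Hence $Z_1-Z_0$ equals its conditional expectation given that variable. ∎
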